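\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Ent}{\mathbf{Ent}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}\left(#1\,\Vert\,#2\right)}
\newcommand{\tmix}{T_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Mixing Time for the Ising Model up to the Ferromagnetic Critical Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
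We prove that the Glauber dynamics mixes in $O(n\log n)$ steps for all Ising models on a graph $G$ with edge activities in $[1/\beta,\beta]$ and arbitrary local fields, provided that the zero-field ferromagnet on $G$ with activity $\beta$ has bounded susceptibility. This condition is also necessary. It replaces the tree-uniqueness threshold by the critical point of the graph itself, and it covers anti-ferromagnets and spin glasses.

The proof rests on a new coupling. Two pairwise spin systems that differ only in their local fields can be coupled so that their disagreements are dominated by a cluster of the Ising random-cluster model. This extends the Ding--Song--Sun inequality to interactions of any sign and to any number of spins.
\end{abstract}

\maketitle

\section{Introduction}

The Ising model is a standard testing ground for the connection between phase transitions and efficient sampling. Let $G=(V,E)$ be a simple graph with $n$ vertices and maximum degree $\Delta$. An Ising model on $G$ is given by \emph{edge activities} $(\beta_e)\in\R_{>0}^E$ and \emph{local fields} $(\lambda_v)\in\R_{>0}^V$. Its \emph{Gibbs distribution} is
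\[
\forall\sigma\in\{-1,+1\}^V,\qquad
\mu(\sigma)\propto\prod_{uv\in E:\,\sigma_u=\sigma_v}\beta_{uv}\prod_{v\in V:\,\sigma_v=+1}\lambda_v .
\]
An edge is \emph{ferromagnetic} if $\beta_e>1$ and \emph{anti-ferromagnetic} if $\beta_e<1$. We allow both kinds in one model, as in a spin glass.

One step of the \emph{Glauber dynamics} chooses a uniformly random vertex and redraws its spin from $\mu$ conditioned on the other spins. Writing $P$ for the transition matrix, the \emph{mixing time} is
\[
\forall\,0<\eps<1,\qquad \tmix(\eps)\triangleq\max_x\min\{t:\TV(P^t(x,\cdot),\mu)\le\eps\}.
\]

Suppose first that all edges have the same activity and that only $\Delta\ge3$ is known. Then mixing is governed by the \emph{uniqueness interval} $\left(\frac{\Delta-2}{\Delta},\frac{\Delta}{\Delta-2}\right)$. Above it the dynamics can be exponentially slow \cite{GM07}, and below it sampling is intractable unless $\mathbf{NP}=\mathbf{RP}$ \cite{SS12,GSV16}. Inside it, $O(n\log n)$ mixing for bounded $\Delta$ was proved for ferromagnets by Mossel and Sly \cite{MS13}, and in general by Chen, Liu and Vigoda \cite{CLV21} using spectral independence \cite{ALO20}. Chen, Feng, Yin and Zhang \cite{CFYZ21} removed the degree bound. For activities in $\left[\frac{\Delta-2+\delta}{\Delta-\delta},\frac{\Delta-\delta}{\Delta-2+\delta}\right]$ they proved
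\begin{equation}\label{eq:old}
\tmix(\eps)\le e^{O(1/\delta)}\frac{\lambda_{\max}}{\lambda_{\min}}\,n\left(\log\frac n\eps+\log\log\frac{2\lambda_{\max}}{\lambda_{\min}}\right).
\end{equation}
Later work removed the factor $\lambda_{\max}/\lambda_{\min}$ \cite{AJKPV21,CE22}, made the dependence on $1/\delta$ polynomial, and proved polynomial mixing at the endpoints of the interval \cite{CCYZ24,BGJ26}.

The uniqueness interval is tight for tree-like graphs, but it is pessimistic for other graphs. For ferromagnets one can do better. Ding, Song and Sun \cite{DSS23} proved that the influences in a ferromagnet are largest at zero field. This gives functional inequalities and optimal mixing in terms of the zero-field susceptibility \cite{BD24,CE22}. For anti-ferromagnets on non-bipartite graphs and for spin glasses, no such comparison appears to be known in the presence of fields or pinnings. The available criteria count self-avoiding walks \cite{Wei06,Eft24} or bound the spectrum of the interaction matrix \cite{EKZ22}. On the square lattice, for instance, the uniqueness interval ends at $2$ and the count of self-avoiding walks reaches about $2.22$, while the ferromagnetic critical point is $1+\sqrt2\approx2.41$.

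We show that the zero-field ferromagnet controls all of these models. For $\beta\ge1$, let $\Gamma_{G,\beta}(u,v)\triangleq\E[\sigma_u\sigma_v]$ be the correlation matrix of the Ising model on $G$ with all $\beta_e=\beta$ and all $\lambda_v=1$. Its \emph{susceptibility} is
\[
\chi_G(\beta)\triangleq\lambda_{\max}(\Gamma_{G,\beta})\le\max_{u}\sum_v\Gamma_{G,\beta}(u,v).
\]
Let $\varrho\le\Delta$ be the largest eigenvalue of the adjacency matrix of $G$.

\begin{theorem}\label{thm:main}
Let $G$ be an $n$-vertex graph and $\beta\ge1$. For every Ising model on $G$ with edge activities in $[1/\beta,\beta]$ and arbitrary local fields,
\[
\tmix(\eps)\le5Kn\log\frac{4nK}{\eps},\qquad\text{where}\quad
K=\exp\left(\varrho\int_1^\beta\chi_G(b)\,\frac{db}{b}\right)\le\exp\left((\beta+1)\chi_G(\beta)^2\right).
\]
\end{theorem}

In the regime of \eqref{eq:old} we have $K\le\delta^{-2\Delta/(\Delta-2)}$ (see Section~\ref{sec:ising}), so Theorem~\ref{thm:main} contains the main theorem of \cite{CFYZ21}. In that regime it matches what the method of \cite{CCYZ24} gives. The improvement is in the range of activities, which is now the best possible for every family of graphs.

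\begin{corollary}\label{cor:iff}
For any family of pairs $(G,\beta)$ in which $\beta\ge1$ is bounded, the following are equivalent. All implied constants are uniform over the family and over $\eps$.
\begin{enumerate}
\item $\chi_G(\beta)=O(1)$.
\item The zero-field ferromagnet on $G$ with activity $\beta$ has $\tmix(\eps)=O(n\log(2n/\eps))$.
\item All Ising models on $G$ with activities in $[1/\beta,\beta]$ and arbitrary local fields have $\tmix(\eps)=O(n\log(2n/\eps))$.
\end{enumerate}
\end{corollary}

The optimality is for the class of models in (3). An individual frustrated model may of course mix rapidly in a wider range.

For an infinite graph $\mathbb G$, let $\beta_c(\mathbb G)$ be the critical activity of its zero-field ferromagnet.

\begin{corollary}\label{cor:lattice}
Let $\mathbb G$ be an infinite, connected, locally finite, vertex-transitive graph. Consider Ising models on $n$-vertex subgraphs of $\mathbb G$ with activities in $[1/\beta,\beta]$ and arbitrary local fields.
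\begin{enumerate}
\item If $\beta<\beta_c(\mathbb G)$, then $\tmix(\eps)=O_{\mathbb G,\beta}(n\log(2n/\eps))$.
\item If $\mathbb G=\Z^d$ with $d\ge5$ and $\beta=\beta_c(\Z^d)$, then $\tmix(\eps)\le(2n)^{O_d(1)}\log(2/\eps)$.
\end{enumerate}
\end{corollary}

For example, the anti-ferromagnet on the triangular lattice mixes optimally under all fields when its activity exceeds $1/\sqrt3$, whereas \eqref{eq:old} requires it to exceed $2/3$.

Theorem~\ref{thm:main} also goes beyond the uniqueness interval on worst-case graphs.

\begin{corollary}\label{cor:window}
There is a universal constant $C$ such that the following holds. Let $\Delta\ge3$ and $(\Delta-1)\frac{\beta-1}{\beta+1}=1+\eta$ with $0\le\eta\le\frac12$. Every Ising model on an $n$-vertex graph of maximum degree $\Delta$, with activities in $[1/\beta,\beta]$ and arbitrary local fields, has
\[
\tmix(\eps)\le C\,n^{2+\frac{2}{\Delta-2}}\,e^{Cn\eta^2}\log\frac n\eps .
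\]
\end{corollary}

Thus the anti-ferromagnet still mixes in polynomial time at distance $\eta=O(\sqrt{\log n/n})$ inside the non-uniqueness regime. Galanis, \v{S}tefankovi\v{c} and Vigoda \cite{GSV26} asked about such a window for sparse models. Pei \cite{Pei26} established it for ferromagnets, and we use the susceptibility bound of that paper.

\subsection{Results for general spin systems}
Our arguments are not tied to two spins. A \emph{spin system} on $G$ consists of nonempty finite sets $Q_v$, \emph{interactions} $A_{uv}:Q_u\times Q_v\to\R_{>0}$ for $uv\in E$, with $A_{vu}=A_{uv}^{\mathsf T}$, and local fields $\lambda_v:Q_v\to\R_{>0}$. Its Gibbs distribution is
\[
\mu(\sigma)\propto\prod_{uv\in E}A_{uv}(\sigma_u,\sigma_v)\prod_{v\in V}\lambda_v(\sigma_v).
\]

\begin{definition}[distortion and activity]
The \emph{distortion} of two positive vectors $x,x'$ and the \emph{activity} of a positive matrix $A$ are
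\[
r(x,x')\triangleq\max_{a,c}\sqrt{\frac{x(a)x'(c)}{x(c)x'(a)}},\qquad
\beta(A)\triangleq\max_{a,a'}\,r\big(A(a,\cdot),A(a',\cdot)\big).
\]
A spin system has \emph{activity at most $\beta$} if $\beta(A_e)\le\beta$ for all $e\in E$.
\end{definition}

Note that $\beta(A)=\beta(A^{\mathsf T})$. An Ising or Potts edge that gives weight $\beta_e$ to equal spins and weight $1$ to unequal spins has activity $\max\{\beta_e,1/\beta_e\}$.

\begin{definition}[random-cluster model]
Let $\gamma\in[1,\infty)^{E\cup V}$. Form $G^+$ by adding a \emph{ghost vertex} $o$, joined to each $v\in V$ by an edge of weight $\gamma_{ov}\triangleq\gamma_v$. The \emph{random-cluster model} is the distribution on sets $\omega\subseteq E(G^+)$ of \emph{open} edges given by
\[
\phi_{G,\gamma}(\omega)\propto2^{c(\omega)}\prod_{e\in\omega}(\gamma_e-1),
\]
where $c(\omega)$ is the number of components of $(V\cup\{o\},\omega)$. We write $\cC_{G,\gamma}$ for the random set of vertices in $V$ that are connected to $o$.
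\end{definition}

For random sets, $D\preceq\cC$ means that $\E\,\Phi(D)\le\E\,\Phi(\cC)$ for every increasing function $\Phi$.

\begin{theorem}[random-cluster domination of disagreements]\label{thm:coupling}
Let $\mu,\mu'$ be the Gibbs distributions of two spin systems on $G$ with the same spin sets and interactions, and with local fields $\lambda,\lambda'$. Suppose that $\beta(A_e)\le\gamma_e$ for all $e\in E$ and $r(\lambda_v,\lambda'_v)\le\gamma_v$ for all $v\in V$. Then there is a coupling $(X,X')$ of $\mu$ and $\mu'$ such that
\[
\{v\in V:X_v\ne X'_v\}\preceq\cC_{G,\gamma}.
\]
\end{theorem}

The theorem is tight for the Ising ferromagnet with activities $\gamma_e$ and the two fields $(\gamma_v)$ and $(1/\gamma_v)$. For ferromagnets, its single-vertex consequence is the inequality of \cite{DSS23}. It is a sharp form of disagreement percolation \cite{vdBM94}, which compares with independent site percolation. Newman \cite{New94} compared spin glasses with the ferromagnetic random-cluster model when there is no field. Handling fields is essential for mixing, because pinning a vertex creates fields on its neighbors.

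Theorem~\ref{thm:coupling} has two further consequences. Neither bound depends on the number of spins or on the fields.

\begin{theorem}\label{thm:general}
Every spin system on $G$ with activity at most $\beta$ has
\[
\tmix(\eps)\le5Kn\log\frac{4nK}{\eps},\qquad\text{where}\quad K=\exp\left(28\,\beta^{8\Delta}\chi_G(\beta)\right).
\]
In particular, Corollary~\ref{cor:lattice}(1) holds for all spin systems with activity at most $\beta$.
\end{theorem}

\begin{theorem}\label{thm:square}
There is a universal constant $C$ such that for $N\ge2$, every spin system on the $N\times N$ grid with activity at most $1+\sqrt2$ has $\tmix(\eps)\le N^C\log(2/\eps)$.
\end{theorem}

Theorem~\ref{thm:square} extends the theorem of Lubetzky and Sly \cite{LS12} on the critical zero-field ferromagnet to arbitrary signs, fields and spin sets.

\subsection{Open problems}
Corollary~\ref{cor:iff} compares a model with the ferromagnet only through the susceptibility. We do not know whether the zero-field ferromagnet has the largest relaxation time in its class up to a constant factor. A positive answer would transfer critical bounds on any graph, including $\Z^3$ and $\Z^4$, where our argument gives no polynomial bound. It would also be interesting to find a version of Theorem~\ref{thm:coupling} for interactions among three or more vertices.

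\section{Proof outline}

For $S\subseteq V$, we write $\mu_S$ for the marginal on $S$, and $\mu^\tau$ for $\mu$ conditioned on a partial configuration $\tau$.

\subsection{The coupling}
We prove Theorem~\ref{thm:coupling} by removing the difference between the two fields at one vertex $v$ at a time. In the random-cluster model, the edge $ov$ is either closed or open. We split the pair $(\mu,\mu')$ in the same way, into pairs that have equal fields at $v$ and pairs in which $v$ is pinned.

For a positive vector $Z$ and a nonzero vector $\xi\ge0$, let $\xi*Z$ be the probability vector proportional to the entrywise product $\xi Z$. Let $\mathbf e_a$ be the point mass at $a$.

\begin{lemma}[splitting lemma]\label{lem:split}
Let $Z,Z',\lambda,\lambda'$ be positive vectors on a finite set $Q$ with $r(Z,Z')\le b$ and $r(\lambda,\lambda')\le\gamma$. Then the pair $(\lambda*Z,\lambda'*Z')$ is a finite convex combination of \emph{neutral pairs} $(\xi*Z,\xi*Z')$ and \emph{pinned pairs} $(\mathbf e_a,\mathbf e_{a'})$, in which the neutral pairs have total weight at least
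\[
\frac{1+b}{1+b\gamma}.
\]
\end{lemma}

The induction hypothesis supplies a value of $b$ for which this fraction is exactly the probability that $ov$ is closed. This plan of induction follows Ding, Song and Sun \cite{DSS23}, who also express the perturbation at one vertex through no perturbation and an infinite one. What is new is that the splitting needs neither monotonicity nor binary spins, and that it produces a coupling dominated by the random-cluster model. The details are in Section~\ref{sec:coupling}, where we also deduce the following bound.

\begin{lemma}\label{lem:influence}
Let $\mu$ be the Gibbs distribution of a spin system on $G$ with activity at most $\beta$, and let $\Gamma=\Gamma_{G,\beta}$. For every configuration $\tau$ on a set $S\subseteq V$, all distinct $u,v\notin S$ and all $a,a'\in Q_u$,
\[
\TV\left(\mu_v^{\tau,u\gets a},\mu_v^{\tau,u\gets a'}\right)\le\Gamma(u,v)
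\qquad\text{and}\qquad
\beta\left(\mu^\tau_{\{u,v\}}\right)\le\frac{1+\Gamma(u,v)}{1-\Gamma(u,v)}\le\beta^\Delta,
\]
where the two-vertex marginal is viewed as a matrix.
\end{lemma}

\subsection{From influences to mixing}
\begin{definition}[approximate tensorization of entropy \cite{CMT15}]
A positive distribution $\mu$ on $\prod_vQ_v$ satisfies \emph{approximate tensorization with parameter $K$} if for every distribution $\nu$,
\[
\KL{\nu}{\mu}\le K\sum_{v\in V}\Big(\KL{\nu}{\mu}-\KL{\nu_{V\setminus\{v\}}}{\mu_{V\setminus\{v\}}}\Big).
\]
\end{definition}

\begin{lemma}\label{lem:mix}
Suppose that a spin system with activity at most $\beta$ satisfies approximate tensorization with parameter $K\ge\max\{1,\varrho\log\beta\}$. Then $\tmix(\eps)\le5Kn\log(4nK/\eps)$.
\end{lemma}

For the Ising model, Lemma~\ref{lem:influence} is the input needed by stochastic localization \cite{CE22,CCYZ24}. This gives Theorem~\ref{thm:main} in Section~\ref{sec:ising}. For general spin sets we use the following lemma, proved in Section~\ref{sec:entropy}.

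\begin{lemma}\label{lem:AT}
Let $\mu$ be a positive distribution on $\prod_vQ_v$ and let $L\ge1$. Let $\Gamma$ be a symmetric positive semidefinite matrix with unit diagonal and off-diagonal entries in $[0,1)$. Suppose that for all $u\ne v$ and all configurations $\tau$ on subsets of $V\setminus\{u,v\}$,
\[
\beta\left(\mu^\tau_{\{u,v\}}\right)\le\frac{1+\Gamma(u,v)}{1-\Gamma(u,v)}\le L .
\]
Then $\mu$ satisfies approximate tensorization with parameter $\exp(28L^8\lambda_{\max}(\Gamma))$.
\end{lemma}

The bound in Theorem~\ref{thm:general} follows from Lemmas~\ref{lem:influence}, \ref{lem:AT} and \ref{lem:mix} with $L=\beta^\Delta$. Theorem~\ref{thm:square} uses the full stochastic domination, and is proved in Section~\ref{sec:square}.

\section{Definitions and Preliminaries}

\subsection{Distortion}
\begin{fact}\label{fact:r}
Let $x,x',y,y'$ be positive vectors on a finite set.
\begin{enumerate}
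\item $r(xy,x'y')\le r(x,x')\,r(y,y')$, and $r$ is unchanged when either argument is rescaled.
\item If $x,x'$ are probability vectors, then $x(a)\le r(x,x')^2x'(a)$ for all $a$.
\item If $\TV(\xi*x,\xi*x')\le m<1$ for all nonzero $\xi\ge0$, then $r(x,x')\le\frac{1+m}{1-m}$.
\end{enumerate}
\end{fact}
\begin{proof}
Part (1) is immediate. For (2), use a point $c$ with $x(c)\le x'(c)$ in the definition of $r$. For (3), suppose that $r=r(x,x')>1$ is attained at $(a,c)$. Take $\xi$ supported on $\{a,c\}$ with $\xi(a)x(a)=r\,\xi(c)x(c)$. Then $\xi*x$ and $\xi*x'$ give $a$ the probabilities $\frac r{1+r}$ and $\frac1{1+r}$, so $\frac{r-1}{r+1}\le m$.
\end{proof}

\subsection{The random-cluster model}
We use two standard facts; see \cite[Chapters 1--3]{Gri06}.
\begin{itemize}
\item \emph{Monotonicity.} The measure $\phi_{G,\gamma}$ is stochastically increasing in $\gamma$. Its law given that an edge is open dominates its law given that the edge is closed.
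\item \emph{Edwards--Sokal identity.} The probability that two vertices of $G^+$ are connected equals their spin correlation in the zero-field Ising model on $G^+$ with activities $\gamma$.
\end{itemize}
In particular, the entries of $\Gamma_{G,\beta}$ are nonnegative, and they do not decrease when $\beta$ is raised or when vertices or edges are added to $G$. Hence $\chi_G(\beta)$ is nondecreasing in $\beta$.

Fix $v$ with $\gamma_v>1$. Let $\gamma^0$ be $\gamma$ with $\gamma_v$ replaced by $1$. Let $\gamma^1$ be the restriction of $\gamma$ to $G-v$, with $\gamma_u$ replaced by $\gamma_u\gamma_{uv}$ for each neighbor $u$ of $v$. Define
\[
\cC^0\triangleq\cC_{G,\gamma^0},\qquad\cC^1\triangleq\{v\}\cup\cC_{G-v,\gamma^1},\qquad
m\triangleq\Prob[v\in\cC^0]<1,\qquad b\triangleq\frac{1+m}{1-m}.
\]

\begin{lemma}\label{lem:ghost}
We have $\cC^0\preceq\cC^1$. The law of $\cC_{G,\gamma}$ is the mixture of the laws of $\cC^0$ and $\cC^1$ with weights $w_0$ and $1-w_0$, where $w_0=\frac{1+b}{1+b\gamma_v}$.
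\end{lemma}
\begin{proof}
Given that $ov$ is closed, the cluster has the law of $\cC^0$. Given that it is open, we may identify $v$ with $o$. The edges $uo$ and $uv$ become parallel. They act as a single edge of weight $\gamma_u\gamma_{uv}$, because
\[
(\gamma_u-1)+(\gamma_{uv}-1)+(\gamma_u-1)(\gamma_{uv}-1)=\gamma_u\gamma_{uv}-1 .
\]
So the cluster has the law of $\cC^1$, and $\cC^0\preceq\cC^1$ by monotonicity.

Opening $ov$ multiplies the weight of a configuration by $\gamma_v-1$ if $v$ is already connected to $o$, and by $(\gamma_v-1)/2$ otherwise. The odds that $ov$ is open are therefore $(\gamma_v-1)\frac{1+m}2=(\gamma_v-1)\frac b{1+b}$. It follows that $ov$ is closed with probability $w_0$.
\end{proof}

\subsection{Markov chain background}
Write $P=\frac1n\sum_vP_v$, where $P_v$ resamples the spin at $v$. Each $P_v$ is an orthogonal projection in $L^2(\mu)$, so $P$ is positive semidefinite. We say that $\mu$ satisfies the \emph{Poincar\'e inequality with parameter $K$} if
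\[
\forall f,\qquad\Var_\mu f\le K\sum_v\|f-P_vf\|_{L^2(\mu)}^2 .
\]
This is equivalent to a spectral gap of at least $1/(Kn)$. It follows from approximate tensorization with the same parameter by linearization \cite{CMT15}.

A short burn-in removes all dependence on the fields and the spin sets.

\begin{lemma}\label{lem:warm}
Consider a spin system with activity at most $\beta$, and let $T_0=\lceil n\log(2n/\eps)\rceil$. For every $x$ there is a distribution $\nu$ with $\TV(P^{T_0}(x,\cdot),\nu)\le\eps/2$ and $\nu\le\beta^{2n\varrho}\mu$ pointwise.
\end{lemma}
\begin{proof}
With probability at least $1-\eps/2$, every vertex is chosen in the first $T_0$ steps. Let $\nu$ be the law at time $T_0$ given this event.

Let $p_v^+(a)$ and $p_v^-(a)$ be the largest and smallest values of $\mu_v^\tau(a)$ over configurations $\tau$ on $V\setminus\{v\}$. By Fact~\ref{fact:r}(1,2), $p_v^+\le\beta^{2\deg v}p_v^-$. Fix the sequence of chosen vertices. For the chain to end at $\sigma$, the last update of each $v$ must output $\sigma_v$. Hence $\nu(\sigma)\le\prod_vp_v^+(\sigma_v)$. The chain rule gives $\mu(\sigma)\ge\prod_vp_v^-(\sigma_v)$. Finally, $\sum_v\deg v\le n\varrho$.
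\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
For every $\nu$ we have $\KL{\nu P_v}{\mu}=\KL{\nu_{V\setminus\{v\}}}{\mu_{V\setminus\{v\}}}$. Convexity and approximate tensorization give
\[
\KL{\nu P}{\mu}\le\Big(1-\frac1{Kn}\Big)\KL{\nu}{\mu}.
\]
The distribution in Lemma~\ref{lem:warm} has $\KL\nu\mu\le2n\varrho\log\beta\le2nK$. After $T_1=\lceil Kn\log(4nK/\eps^2)\rceil$ further steps its divergence is at most $\eps^2/2$. By Pinsker's inequality it is then within $\eps/2$ of $\mu$. Therefore $\tmix(\eps)\le T_0+T_1\le5Kn\log(4nK/\eps)$.
\end{proof}

\section{Domination by the Random-Cluster Model}\label{sec:coupling}

\subsection{Proof of Lemma~\ref{lem:split}}
Write $y=\lambda*Z$ and $y'=\lambda'*Z'$. Every pair $(\mathbf e_a,\mathbf e_a)$ is neutral, which settles the case $|Q|=1$.

\smallskip\noindent\emph{Two spins.}
Label $Q=\{1,2\}$ so that $y(1)\ge y'(1)$. For positive vectors $p,p'$, define the odds ratio
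\[
R(p,p')\triangleq\frac{p(1)p'(2)}{p(2)p'(1)}.
\]
Put $c=\sqrt{R(y,y')}\ge1$, $s=\sqrt{R(Z,Z')}$ and $\bar s=\max\{s,1\}$. The hypotheses give
\begin{equation}\label{eq:cs}
1\le\bar s\le b\qquad\text{and}\qquad c\le s\gamma\le\bar s\gamma .
\end{equation}
A pair $(p,p')$ of positive probability vectors with $R(p,p')=s^2$ is neutral, as we see by taking $\xi=p/Z$.

We claim that every pair of positive probability vectors with $1\le R(p,p')\le\bar s^2$ is a convex combination of neutral pairs. If $R(p,p')=1$, then $p=p'$, and we use $(\mathbf e_1,\mathbf e_1)$ and $(\mathbf e_2,\mathbf e_2)$. Otherwise $\bar s=s$ and $p(1)>p'(1)$. Subtract $t(\mathbf e_1,\mathbf e_1)$ from $(p,p')$ and renormalize. The odds ratio becomes
\[
\frac{(p(1)-t)\,p'(2)}{p(2)\,(p'(1)-t)},
\]
which moves continuously from $R(p,p')$ to infinity as $t$ increases from $0$ to $p'(1)$. It equals $s^2$ for some $t$, and the claim follows.

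If $c\le\bar s$, the claim gives neutral weight $1$. So assume that $c>\bar s$. For $\max\{y(2),y'(1)\}<w\le1$, define positive probability vectors $p,p'$ by
\[
(y,y')=w\,(p,p')+(1-w)(\mathbf e_1,\mathbf e_2).
\]
Since $R(y,y')=c^2$, there is $z>0$ with $1/y(2)=1+cz$ and $1/y'(1)=1+c/z$. Thus
\[
R(p,p')=\Big(\frac w{y(2)}-1\Big)\Big(\frac w{y'(1)}-1\Big)=\big(wcz-(1-w)\big)\big(wc/z-(1-w)\big).
\]
This tends to $0$ at the left end of the range of $w$, and equals $c^2$ at $w=1$. Choose $w$ for which it equals $\bar s^2$. By the claim, $(p,p')$ is a convex combination of neutral pairs, so it remains to bound $w$ from below.

Both factors above are positive, so $wc>1-w$. Using $z+1/z\ge2$, we obtain
\[
\bar s^2=w^2c^2+(1-w)^2-w(1-w)c\,(z+1/z)\le\big(wc-(1-w)\big)^2 .
\]
Hence $\bar s\le w(1+c)-1$. By \eqref{eq:cs},
\[
w\ge\frac{1+\bar s}{1+c}\ge\frac{1+\bar s}{1+\bar s\gamma}\ge\frac{1+b}{1+b\gamma},
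\]
where the last step holds because $x\mapsto\frac{1+x}{1+x\gamma}$ is nonincreasing for $\gamma\ge1$.

\smallskip\noindent\emph{More spins.}
Let $\ell=y'/y$. The polytope
\[
\Big\{p\in\R_{\ge0}^Q:\ \sum_ap(a)=1,\ \sum_ap(a)\ell(a)=1\Big\}
\]
contains $y$. It has two equality constraints, so each of its vertices has at most two nonzero entries. Writing $y=\sum_i\alpha_ip_i$ as a convex combination of vertices gives
\[
(y,y')=\sum_i\alpha_i\,(p_i,p_i\ell).
\]
With $\zeta_i=p_i/y$, the $i$-th pair is $((\zeta_i\lambda)*Z,(\zeta_i\lambda')*Z')$. On the support of $p_i$, the vectors $Z,Z',\zeta_i\lambda,\zeta_i\lambda'$ satisfy the hypotheses of the lemma. Applying the cases above to each pair finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:coupling}}
We use induction on $|V|$ and, for fixed $|V|$, on the number of vertices with $\gamma_v>1$. The induction hypothesis covers all spin sets, interactions and fields. If no vertex has $\gamma_v>1$, then $\mu=\mu'$ and we take $X=X'$.

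Otherwise fix $v$ with $\gamma_v>1$, and use the notation $\gamma^0,\gamma^1,\cC^0,\cC^1,m,b,w_0$ of Lemma~\ref{lem:ghost}. Let $Z(a)$ and $Z'(a)$ be the total weights of the configurations with $\sigma_v=a$ in the two systems, omitting the field at $v$. Then $\mu_v=\lambda_v*Z$ and $\mu'_v=\lambda'_v*Z'$. For distributions $p,p'$ on $Q_v$, define
\[
\mu[p]\triangleq\sum_ap(a)\,\mu^{v\gets a},\qquad\mu'[p']\triangleq\sum_ap'(a)\,(\mu')^{v\gets a}.
\]
These maps are linear, and $(\mu,\mu')=(\mu[\mu_v],\mu'[\mu'_v])$.

\smallskip\noindent\emph{Neutral pairs.}
Let $\xi\ge0$ be nonzero. The distributions $\mu[\xi*Z]$ and $\mu'[\xi*Z']$ are obtained from the two systems by restricting $Q_v$ to the support of $\xi$ and using the same field $\xi$ at $v$ in both. They satisfy the hypotheses of the theorem with $\gamma^0$. By induction, they have a coupling whose disagreement set is dominated by $\cC^0$.

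In particular, $\TV(\xi*Z,\xi*Z')\le\Prob[v\in\cC^0]=m$ for every $\xi$. Fact~\ref{fact:r}(3) now gives
\begin{equation}\label{eq:rb}
r(Z,Z')\le b .
\end{equation}

\smallskip\noindent\emph{Pinned pairs.}
On $G-v$, the distributions $\mu[\mathbf e_a]$ and $\mu'[\mathbf e_{a'}]$ are Gibbs distributions with the same interactions. At a neighbor $u$ of $v$, their fields are $\lambda_uA_{vu}(a,\cdot)$ and $\lambda'_uA_{vu}(a',\cdot)$. These have distortion at most $\gamma_u\gamma_{uv}$ by Fact~\ref{fact:r}(1). So the hypotheses hold on $G-v$ with $\gamma^1$. By induction, there is a coupling whose disagreement set, including $v$, is dominated by $\cC^1$.

\smallskip\noindent\emph{Combining the couplings.}
By \eqref{eq:rb} and Lemma~\ref{lem:split}, the pair $(\mu_v,\mu'_v)$ is a convex combination of neutral and pinned pairs with neutral weight $w\ge w_0$. By linearity, the same combination of the couplings above is a coupling of $\mu$ and $\mu'$. Let $D$ be its disagreement set, and let $\Phi$ be increasing. Lemma~\ref{lem:ghost} gives $\E\,\Phi(\cC^0)\le\E\,\Phi(\cC^1)$, and therefore
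\begin{align*}
\E\,\Phi(D)&\le w\,\E\,\Phi(\cC^0)+(1-w)\,\E\,\Phi(\cC^1)\\
&\le w_0\,\E\,\Phi(\cC^0)+(1-w_0)\,\E\,\Phi(\cC^1)=\E\,\Phi(\cC_{G,\gamma}).
\end{align*}
This completes the induction. \qed

\subsection{Proof of Lemma~\ref{lem:influence}}
On $H=G-S-u$, the distributions $\mu^{\tau,u\gets a}$ and $\mu^{\tau,u\gets a'}$ are Gibbs distributions with the same interactions. Their fields differ only at the neighbors of $u$, where the distortion is at most $\beta$. Apply Theorem~\ref{thm:coupling} with weight $\beta$ on all edges and on these neighbors, and with weight $1$ on the other vertices. The ghost vertex then plays the role of $u$. The Edwards--Sokal identity and monotonicity give
\[
\TV\left(\mu_v^{\tau,u\gets a},\mu_v^{\tau,u\gets a'}\right)\le\Prob[v\in\cC_{H,\gamma}]=\Gamma_{G-S,\beta}(u,v)\le\Gamma(u,v).
\]

The same bound holds after multiplying $\lambda_v$ by any nonzero $\xi\ge0$ and restricting $Q_v$ to the support of $\xi$. By Fact~\ref{fact:r}(3), the two marginals have distortion at most $\frac{1+\Gamma(u,v)}{1-\Gamma(u,v)}$. They are proportional to rows $a$ and $a'$ of $\mu^\tau_{\{u,v\}}$, so this bounds its activity.

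Finally, $\frac{1+\Gamma(u,v)}{1-\Gamma(u,v)}$ is the odds of $\sigma_v=+1$ given $\sigma_u=+1$ in the zero-field ferromagnet. It is at most $\beta^\Delta$, because this is true given any configuration on $V\setminus\{v\}$. \qed

\section{Approximate Tensorization of Entropy}\label{sec:entropy}

In this section we prove Lemma~\ref{lem:AT}. Revealing a random set of spins is the usual device of the local-to-global method \cite{CLV21,CE22}; see \cite{Deg27} for a recent degree-free version. We differentiate twice in the density of revealed spins, which reduces the problem to two vertices.

\subsection{Two-vertex inequalities}
\begin{lemma}\label{lem:two}
Let $\pi,\nu$ be positive distributions on $Q_1\times Q_2$ with $\beta(\pi)\le B$. Put $k_i=\KL{\nu_i}{\pi_i}$, $k_{2|1}=\KL\nu\pi-k_1$ and $k_{1|2}=\KL\nu\pi-k_2$. Then
\[
\sqrt{k_2}\le\sqrt{k_{2|1}}+\frac{B^2-1}2\sqrt{k_1}
\qquad\text{and}\qquad
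\max\{k_1,k_2\}\le B^4(k_{1|2}+k_{2|1}).
\]
\end{lemma}
\begin{proof}
Let $M(c,a)=\pi(c,a)/\pi_1(c)$. By Fact~\ref{fact:r}(2),
\begin{equation}\label{eq:rows}
\max_cM(c,a)\le B^2\min_cM(c,a)\qquad\text{for all }a.
\end{equation}

For the first inequality, put $y=\nu_1M$ and $d=\KL{\nu_2}{y}$. Joint convexity gives $d\le k_{2|1}$. Let $\kappa=(B^2-1)\TV(\nu_1,\pi_1)$. Since $\pi_2=\pi_1M$, inequality \eqref{eq:rows} gives
\[
|y(a)-\pi_2(a)|\le\kappa\min_cM(c,a)\le\kappa\min\{y(a),\pi_2(a)\}.
\]
Hence $h=\log(y/\pi_2)$ takes values in $[-\kappa,\kappa]$. As $\E_ye^{-h}=1$, Hoeffding's lemma gives $\E_yh\le\kappa^2/2$. By Pinsker's inequality,
\[
k_2=d+(\E_{\nu_2}h-\E_yh)+\E_yh\le d+2\kappa\sqrt{d/2}+\kappa^2/2=\big(\sqrt d+\kappa/\sqrt2\big)^2 .
\]
Pinsker's inequality also gives $\kappa\le(B^2-1)\sqrt{k_1/2}$, which proves the first inequality.

For the second, we use the perturbation argument of Holley and Stroock \cite{HS87}. Let $f=\nu/\pi$ and $\bar\pi=\pi_1\otimes\pi_2$. By \eqref{eq:rows}, $B^{-2}\le\pi/\bar\pi\le B^2$. We have
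\[
\KL\nu\pi=\Ent_\pi f=\min_{t>0}\E_\pi\big[f\log(f/t)-f+t\big],
\]
and the integrand is nonnegative. The conditional entropies $k_{2|1}$ and $k_{1|2}$ are given by the same formula, with $t$ allowed to depend on the first or the second coordinate respectively. So replacing $\pi$ by $\bar\pi$, with $f$ fixed, changes each of these three quantities by a factor of at most $B^2$. Entropy tensorizes under the product measure $\bar\pi$. Therefore $\max\{k_1,k_2\}\le\KL\nu\pi\le B^4(k_{1|2}+k_{2|1})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:AT}}
By continuity we may assume that $\nu$ is positive. Write $\chi=\lambda_{\max}(\Gamma)$, and define
\[
F(S)\triangleq\KL{\nu_S}{\mu_S},\qquad
k_v(S)\triangleq F(S\cup\{v\})-F(S\setminus\{v\})=\E_{\tau\sim\nu_{S\setminus\{v\}}}\KL{\nu_v^\tau}{\mu_v^\tau}\ge0 .
\]
Let $S_t$ contain each vertex independently with probability $t$. Every set function $\Phi$ satisfies
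\begin{equation}\label{eq:russo}
\frac d{dt}\E\,\Phi(S_t)=\sum_u\E\big[\Phi(S_t\cup\{u\})-\Phi(S_t\setminus\{u\})\big].
\end{equation}
Put $z_v=z_v(t)=\sqrt{\E\,k_v(S_t)}$ and $g(t)=\sum_vz_v^2$. Applying \eqref{eq:russo} to $F$ gives $\KL\nu\mu=\int_0^1g(t)\,dt$. Moreover, $g(1)$ is the sum in the definition of approximate tensorization. By Gr\"onwall's inequality, it suffices to prove that
\begin{equation}\label{eq:gprime}
-g'(t)\le28L^8\chi\,g(t).
\end{equation}

Fix $t$ and distinct vertices $u,v$. Let $T=S_t\setminus\{u,v\}$ and $\psi=\Gamma(u,v)$. Define nonnegative numbers by
\[
x_v^2=\E\,k_v(T),\qquad y_v^2=\E\,k_v(T\cup\{u\}),\qquad x_u^2=\E\,k_u(T),\qquad y_u^2=\E\,k_u(T\cup\{v\}).
\]
Then $z_v^2=(1-t)x_v^2+ty_v^2$, and similarly for $u$. By \eqref{eq:russo}, $-g'(t)$ is the sum of $x_v^2-y_v^2$ over all ordered pairs $(u,v)$ with $u\ne v$.

Apply Lemma~\ref{lem:two} to $\mu^\tau_{\{u,v\}}$ and $\nu^\tau_{\{u,v\}}$, with $B=\frac{1+\psi}{1-\psi}\le L$. Note that $B^2-1=\psi(B+1)^2\le4L^2\psi$. Average over $T$ and $\tau\sim\nu_T$, using Minkowski's inequality for the square roots. This yields
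\[
x_v\le y_v+2L^2\psi\,x_u,\qquad x_u\le y_u+2L^2\psi\,x_v,\qquad\max\{x_u^2,x_v^2\}\le L^4(y_u^2+y_v^2).
\]
The last bound holds trivially with $x$ in place of $y$ on the right. Taking a convex combination gives $\max\{x_u,x_v\}\le L^2N$, where $N^2=z_u^2+z_v^2$. Consequently,
\[
x_u\le\min\{x_u,y_u\}+2L^2\psi\,x_v\le z_u+2L^4\psi N .
\]
If $x_v>y_v$, then $y_v\le z_v\le N$, and so
\[
x_v^2-y_v^2\le4L^2\psi\,y_vx_u+4L^4\psi^2x_u^2\le4L^2\psi\,z_uz_v+12L^8\psi^2(z_u^2+z_v^2).
\]
The resulting bound on $x_v^2-y_v^2$ is trivial if $x_v\le y_v$.

We now sum over all pairs. We have $\sum_{u\ne v}\Gamma(u,v)z_uz_v\le\chi g$. Since $\Gamma$ is positive semidefinite with unit diagonal, we also have $\sum_u\Gamma(u,v)^2=(\Gamma^2)(v,v)\le\chi$. Hence $-g'\le(4L^2+24L^8)\chi g$, which proves \eqref{eq:gprime}. \qed

\section{Application in the Ising Model}\label{sec:ising}

For a symmetric matrix $M$ and $h\in\R^V$, let $\mu_{M,h}(\sigma)\propto\exp(\frac12\sigma^{\mathsf T}M\sigma+h^{\mathsf T}\sigma)$ on $\{-1,+1\}^V$. The \emph{influence matrix} of a positive distribution $\mu$ on $\{-1,+1\}^V$ is
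\[
\Psi_\mu(u,v)\triangleq\mu_v^{u\gets+1}(+1)-\mu_v^{u\gets-1}(+1),
\]
with diagonal entries equal to $1$. We use the following consequence of stochastic localization, which builds on \cite{CE22}.

\begin{proposition}[{\cite[Theorem~3.21]{CCYZ24}}]\label{prop:SL}
Let $M$ be positive semidefinite. Suppose that $\lambda_{\max}(\Psi_{\mu_{sM,h}})\le c(s)$ for all $s\in[0,1]$ and all $h\in\R^V$. Then every $\mu_{M,h}$ satisfies approximate tensorization with parameter $\exp\big(\|M\|_2\int_0^1c(s)\,ds\big)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J_{uv}=\frac12\log\beta_{uv}$ on edges and $J_{uv}=0$ otherwise. Then $\|J\|_2\le\frac12\varrho\log\beta$. The matrix $M=J+(\frac12\varrho\log\beta)I$ is positive semidefinite, with $\|M\|_2\le\varrho\log\beta$. The diagonal does not affect the distribution, so $\mu=\mu_{M,h}$ for some $h$.

For every $s\in[0,1]$ and every $h'$, the distribution $\mu_{sM,h'}$ is an Ising model on $G$ with activities in $[\beta^{-s},\beta^s]$. By Lemma~\ref{lem:influence}, its influence matrix is bounded entrywise in absolute value by $\Gamma_{G,\beta^s}$. Its spectral radius is therefore at most $\chi_G(\beta^s)$. Proposition~\ref{prop:SL} gives approximate tensorization with parameter
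\[
\exp\left(\varrho\log\beta\int_0^1\chi_G(\beta^s)\,ds\right)=K .
\]
Since $\chi_G\ge1$, we have $K\ge\max\{1,\varrho\log\beta\}$, and Lemma~\ref{lem:mix} gives the mixing time.

For the upper bound on $K$, put $\theta=\frac{\beta-1}{\beta+1}$. Monotonicity gives $\Gamma_{G,\beta}(u,v)\ge\theta$ on every edge, so $\chi_G(\beta)\ge\theta\varrho$. Also $\log\beta\le\beta-1=(\beta+1)\theta$. Therefore
\[
\log K\le\varrho\,\chi_G(\beta)\log\beta\le(\beta+1)\chi_G(\beta)^2.\qedhere
\]
\end{proof}

To recover the uniqueness regime, let $\Delta\ge3$ and $\theta(b)=\frac{b-1}{b+1}$. Fisher's inequality \cite{Fis67} bounds $\Gamma_{G,b}(u,v)$ by the sum of $\theta(b)^{|p|}$ over self-avoiding walks $p$ from $u$ to $v$. For $b<\frac\Delta{\Delta-2}$ this gives
\[
\chi_G(b)\le1+\frac{\Delta\theta(b)}{1-(\Delta-1)\theta(b)}=\frac{2b}{\Delta-(\Delta-2)b}.
\]
The activity $b_\delta=\frac{\Delta-\delta}{\Delta-2+\delta}$ satisfies $(\Delta-1)\theta(b_\delta)=1-\delta$ and $\Delta-(\Delta-2)b_\delta\ge2\delta$. Integrating, we get
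\begin{equation}\label{eq:tree}
\Delta\int_1^{b_\delta}\chi_G(b)\,\frac{db}b\le\frac{2\Delta}{\Delta-2}\log\frac1\delta .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Theorem~\ref{thm:main} shows that (1) implies (3), and (2) is a special case of (3).

Assume (2). Let $x$ be a unit top eigenvector of $\Gamma_{G,\beta}$ and $f(\sigma)=\sum_vx_v\sigma_v$. Under the zero-field ferromagnet, $\Var f=\chi_G(\beta)$ and $\sum_v\|f-P_vf\|^2\le1$. So the relaxation time satisfies $t_{\mathrm{rel}}\ge n\chi_G(\beta)$. The standard bound $\tmix(\eps)\ge(t_{\mathrm{rel}}-1)\log\frac1{2\eps}$ \cite[Theorem~12.5]{LP17}, with $\eps\to0$, gives (1).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lattice}]
Let $\bar\chi(b)$ be the sum over $v$ of $\E[\sigma_u\sigma_v]$ in the infinite-volume zero-field ferromagnet on $\mathbb G$ with free boundary condition. By monotonicity, $\chi_G(b)\le\bar\chi(b)$ for every finite subgraph $G$.

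Sharpness of the phase transition \cite{ABF87,DCT16} states that $\bar\chi(b)<\infty$ for $b<\beta_c(\mathbb G)$. Together with Theorem~\ref{thm:main}, this proves (1). It also proves the last sentence of Theorem~\ref{thm:general}.

On $\Z^d$ with $d\ge5$, Aizenman \cite{Aiz82} proved that $\bar\chi(b)\le C_d/(\beta_c-b)$ for $b<\beta_c$. Since also $\chi_G(b)\le n$, we get $\log K=O_d(\log2n)$ at $\beta=\beta_c$. This proves (2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
Pei \cite[Theorem~1.2]{Pei26} proved that if $(\Delta-1)\theta(b)\le1+\eta$, then every row of $\Gamma_{G,b}$ has sum at most $512e(\sqrt n+n\eta)$.

Split the integral in Theorem~\ref{thm:main} at $b_\delta$, with $\delta=n^{-1/2}$. By \eqref{eq:tree}, the first part contributes at most $\frac\Delta{\Delta-2}\log n$ to $\log K$. On the second part, substitute $x=(\Delta-1)\theta(b)\in[1-n^{-1/2},1+\eta]$. Since $\theta(b)\le\frac34$ there,
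\[
\Delta\,\frac{db}b=\frac{\Delta}{\Delta-1}\cdot\frac{2\,dx}{1-\theta(b)^2}\le7\,dx .
\]
The second part thus contributes $O\big((n^{-1/2}+\eta)(\sqrt n+n\eta)\big)=O(1+n\eta^2)$. Hence $K\le n^{\Delta/(\Delta-2)}e^{O(1+n\eta^2)}$, and Theorem~\ref{thm:main} gives the result.
\end{proof}

\section{Application in the Critical Square Lattice}\label{sec:square}

In this section we prove Theorem~\ref{thm:square}. We follow the block recursion of Lubetzky and Sly \cite{LS12}, with Theorem~\ref{thm:coupling} in place of their spatial mixing estimate. Put $\beta_c=1+\sqrt2$.

\begin{proposition}[{\cite[Theorem~1]{DHN11}}]\label{prop:RSW}
There is $c_*<1$ with the following property. Let $R$ be a rectangle in $\Z^2$ whose height is between $2$ and $6$ times its width. Consider the random-cluster model on $R$ with all edge weights $\beta_c$ and any boundary condition. The probability that an open path in $R$ joins its left and right sides is at most $c_*$.
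\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
For a rectangle $\Lambda$, let $K(\Lambda)$ be the smallest parameter with which every spin system on $\Lambda$ of activity at most $\beta_c$ satisfies the Poincar\'e inequality. Suppose that $\Lambda$ has $w$ columns and at most $w$ rows; the other case is symmetric. If $w\le12$, then Lemmas~\ref{lem:influence} and \ref{lem:AT} bound $K(\Lambda)$ by a universal constant.

Let $w>12$. Let $\Lambda_1$ consist of columns $1,\dots,\lfloor2w/3\rfloor$, and let $\Lambda_2$ consist of columns $\lceil w/3\rceil+1,\dots,w$. Put $U_i=\Lambda\setminus\Lambda_i$. Fix a system $\mu$ on $\Lambda$ and two configurations $\tau,\tau'$ on $U_1$. They induce systems on $\Lambda_1$ whose fields differ only in the last column, with distortion at most $\beta_c$. By Theorem~\ref{thm:coupling},
\[
\TV\big(\mu^\tau_{U_2},\mu^{\tau'}_{U_2}\big)\le\Prob\big[\cC_{\Lambda_1,\gamma}\cap U_2\ne\emptyset\big],
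\]
where $\gamma$ equals $\beta_c$ on all edges and on the vertices of the last column, and equals $1$ on the other vertices.

By monotonicity, we may enlarge $\Lambda_1$ to have $w$ rows. The event on the right requires an open horizontal crossing of the rectangle $R$ formed by columns $\lceil w/3\rceil,\dots,\lfloor2w/3\rfloor$. This rectangle has height $w-1$ and width between $w/6$ and $w/3$. The ghost vertex is attached only to its right side. So conditioning on the edges outside $R$ induces a boundary condition on $R$, and Proposition~\ref{prop:RSW} gives
\begin{equation}\label{eq:block}
\TV\big(\mu^\tau_{U_2},\mu^{\tau'}_{U_2}\big)\le c_* .
\end{equation}

Let $\Pi_if=\E_\mu[f\mid\sigma_{U_i}]$, viewed as an orthogonal projection on the mean-zero functions in $L^2(\mu)$. By \eqref{eq:block}, the operator $\Pi_1\Pi_2\Pi_1$ contracts $\max f-\min f$ by the factor $c_*$. Its eigenvalues are therefore at most $c_*$, so $\|\Pi_1\Pi_2\|\le\sqrt{c_*}$. For orthogonal projections this implies $\|\Pi_1+\Pi_2\|\le1+\sqrt{c_*}$. Hence, for mean-zero $f$,
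\[
(1-\sqrt{c_*})\,\Var_\mu f\le\sum_{i=1}^2\|f-\Pi_if\|^2\le\sum_{i=1}^2K(\Lambda_i)\sum_{v\in\Lambda_i}\|f-P_vf\|^2 .
\]
The second inequality holds because conditioning on $U_i$ gives a spin system on $\Lambda_i$ with activity at most $\beta_c$. We conclude that
\[
K(\Lambda)\le\frac2{1-\sqrt{c_*}}\max\{K(\Lambda_1),K(\Lambda_2)\}.
\]
Since $|\Lambda_i|\le\frac23|\Lambda|$, the recursion has depth $O(\log N)$ on the $N\times N$ grid. The spectral gap is thus at least $N^{-O(1)}$.

The distribution $\nu$ in Lemma~\ref{lem:warm} has density at most $e^{O(N^2)}$ with respect to $\mu$. As $P$ is positive semidefinite, a further $N^{O(1)}(N^2+\log(2/\eps))$ steps bring it within $\eps/2$ of $\mu$. This proves the theorem.
\end{proof}

\end{document}
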